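\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\up}{{\uparrow}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\Caps}{\mathrm{Cap}}
\newcommand{\ty}[1]{\mathsf{#1}}

\begin{document}

\title{Exact Quantitative Coverability Is Undecidable for Multi-Type Galton--Watson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Quantitative Coverability for Galton--Watson Processes}
\institute{}
\maketitle

\begin{abstract}
A multi-type Galton--Watson process covers a vector $b$ if some generation contains at least $b_i$ individuals of each type $i$. We study the probability of this event for finitely supported rational offspring laws. It can be approximated within a horizon known \emph{a priori}, and it is a computable algebraic number when $b$ consists of one individual. We show that exact analysis stops there. For every fixed $b$ with at least two individuals, it is undecidable whether the probability is below, equal to, or above $1/2$, even with a single ancestor and a fixed, sufficiently large number of types. This applies in particular to the probability that two individuals of a given type are ever alive together. Since individuals do not interact and the event is monotone, the main difficulty is to subtract probabilities. We do so by a complementation lemma based on a spine decomposition. We also show that, when the number of types is part of the input, deciding whether the probability equals $1$ is Ackermann-complete, already for $b=(2,1)$. As a consequence, the worst-case exploration horizon is doubly exponential for additive approximation and Ackermannian for relative approximation of the probability of not covering, and it has no computable bound for separation from a threshold.
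\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph*{General context.}
The probability that an infinite-state Markov chain reaches a target raises three kinds of questions~\cite{ABM07}. One may ask for an approximation, for a comparison with $0$ or $1$, or for an exact comparison with a rational threshold. We consider these questions for coverability in multi-type Galton--Watson processes. In such a process, every individual is replaced at each generation by random children, independently of all the others. A vector $b$ is covered when one generation contains at least $b_i$ individuals of each type $i$. Typical instances ask whether two threads are ever in a critical section together, or whether two strains ever coexist.

\paragraph*{Approximation and horizons.}
Faure, Finkel, Fougea and Ye~\cite{FFFY26} proved that Galton--Watson processes are stochastically monotone probabilistic well-structured transition systems (pWSTS). They deduced that these processes are decisive with respect to upward-closed sets and that, under effectiveness assumptions on the offspring laws, coverability probabilities can be approximated. Faure, Finkel and Ye~\cite{FFY26} then computed \emph{a priori} horizons: for a given process and target, exploring $O(\log(1/\varepsilon))$ generations gives precision $\varepsilon$ from every initial population. Such horizons do not decide the other two kinds of questions, because they do not say which precision is enough.

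\paragraph*{Exact analysis of branching processes.}
Independence makes many exact questions on branching processes decidable. The probability that a given type never appears is a coordinate of the greatest fixed point of a polynomial system~\cite{ESY18}. The probability of a deterministic parity tree property can be compared with a rational in polynomial space~\cite{CDK12}. Niwi\'nski, Parys and Skrzypczak~\cite{NPS} showed that the probability of \emph{every} monadic second-order property of the family tree is a computable algebraic number. Coverability falls outside these results for one reason: the witnesses must belong to the same generation.

\paragraph*{Related models.}
For probabilistic vector addition systems with states, almost-sure reachability of an upward-closed set is undecidable, and exact reachability probabilities are not uniformly expressible in the theory of the reals~\cite{ABM07}. In that model, the counter values affect the moves of the control, whereas a Galton--Watson individual receives no information about the others. Closer to our setting, Bonnet, Kiefer and Lin~\cite{BKL14} proved that almost-sure coverability is decidable and non-elementary for probabilistic basic parallel processes, in which individuals reproduce one at a time rather than by generations.

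\paragraph*{Our approach.}
We let one line of descent act as a \emph{monitor}. It cannot observe the other individuals, but it can supply part of the target in generations of its choice. On the event that the target is never covered, this imposes upper bounds on the rest of the population. Exact counts are differences of two upper bounds, so signed combinations of such probabilities can express undecidable problems. It remains to turn a signed combination into a \emph{single} probability. One cannot exchange success and failure, since the complement of an upward-closed set is downward-closed. Instead, we decompose failure according to the first offending individual in depth-first order, and we generate this decomposition by another Galton--Watson process.

\paragraph*{Contributions.}
All our results concern finitely supported rational offspring laws. We write $|b|=\sum_i b_i$.
\begin{itemize}
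\item \emph{A dichotomy for exact coverability} (Theorem~\ref{thm:main}). For a fixed non-zero vector $b$, comparing the coverability probability with a rational is decidable if and only if $|b|=1$. The decidable case is known. For $|b|\ge2$, undecidability holds with threshold $1/2$, a single ancestor and a fixed number of types. If $b$ involves two different types, it holds even when the expected total progeny is finite.
\item \emph{Almost-sure coverability} (Theorem~\ref{thm:ack}). Comparing the probability with $1$ is decidable, and is Ackermann-complete when the number of types is part of the input. Hardness holds for the fixed vector $b=(2,1)$.
\item \emph{Limits of a priori horizons} (Corollary~\ref{cor:horizons}). In the worst case, additive approximation needs a doubly exponential horizon, and relative approximation of the probability of not covering needs an Ackermannian one. The horizon that separates the probability from $1/2$, when they differ, has no computable bound.
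\end{itemize}
To the best of our knowledge, the threshold and almost-sure problems had not been settled for these processes when $|b|\ge2$.

\paragraph*{Roadmap.}
Section~\ref{sec:preli} defines the problems and gives an explicit additive horizon. Section~\ref{sec:monitors} introduces monitors, and Section~\ref{sec:subtract} proves the complementation lemma. Section~\ref{sec:undec} establishes the dichotomy. Section~\ref{sec:as} treats almost-sure coverability and the consequences for horizons.

\section{Preliminaries}
\label{sec:preli}

\subsection{Galton--Watson processes and coverability}

We order $\Nat^d$ componentwise and write $e_i$ for its unit vectors.

\begin{definition}[Rational Galton--Watson process]
A \emph{rational Galton--Watson process} with $d$ types is a finite set of rules $i\xrightarrow{\alpha}v$, where $i$ is a type, $v\in\Nat^d$ and $\alpha$ is a positive rational, such that the probabilities $\alpha$ of the rules of each type sum to $1$. At each generation, every individual independently draws a rule of its type and is replaced by the children $v$.
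\end{definition}

Let $Z_n\in\Nat^d$ be the population of generation $n$, and let $\Prob_x$ be the law of the process with $Z_0=x$. We write $z\to z'$ when $\Prob_z(Z_1=z')>0$, and a \emph{run} is a sequence of such moves. We often write the children $v$ as a word, with $\epsilon$ for the empty word. This orders siblings in the family forest and has no effect on $(Z_n)$.

An \emph{instance} consists of a rational Galton--Watson process, an initial population $x$ and a finite set $B\subseteq\Nat^d$. Its \emph{size} is the length of its description, with numbers in binary. It has a \emph{single ancestor} if $|x|=1$. Its target is $U=\up B=\{z: \exists b\in B,\ z\ge b\}$, and $\widetilde U$ is the downward-closed set of populations from which no run reaches $U$. With $\tau_A=\inf\{n\ge0:Z_n\in A\}$, the \emph{coverability probability} is
\[
 p=\Prob_x(\tau_U<\infty).
\]
The \emph{threshold problem} asks whether $p\bowtie\theta$, for a given rational $\theta$ and a relation ${\bowtie}\in\{<,\le,=,\ge,>\}$. The \emph{almost-sure problem} asks whether $p=1$.

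A \emph{pattern} is a vector $b=(b_1,\dots,b_r)$ with $r\ge1$ and $b_1\ge\dots\ge b_r\ge1$. We view it in $\Nat^d$ for every $d\ge r$ by appending zeros. Up to renaming types, every non-zero vector is a pattern. An instance \emph{has pattern $b$} if $B=\{b\}$.

\subsection{An explicit horizon}

Let $p_n=\Prob_x(\tau_U\le n)$ and $\rho_n=\Prob_x(\tau_{U\cup\widetilde U}>n)$. Exploring up to horizon $n$ places $p$ in the interval $[p_n,p_n+\rho_n]$. The horizons with $\rho_n\le\varepsilon$ form the $\varepsilon$-truncation set of~\cite{FFY26}. The next proposition is the bounded coarseness argument of~\cite{ABMS06,FFFY26,FFY26}, with explicit constants.

\begin{proposition}
\label{prop:horizon}
Let $\gamma$ be the least probability of a rule, let $k\ge1$ bound $|b|$ for $b\in B$, and set $\ell=(k+1)^d$ and $\delta=\gamma^{k\ell}$. For $\varepsilon\in(0,1)$, we have $\rho_n\le\varepsilon$ whenever $n\ge\ell\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$. Moreover, membership in $\widetilde U$ is decidable in elementary time.
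\end{proposition}

\begin{proof}
Consider the graph on the at most $\ell$ vectors $y$ with $|y|\le k$, with an edge from $y$ to $y'$ if $y\to z\ge y'$ for some $z$. If a run from $x$ covers $b\in B$, then counting the ancestors of the $|b|$ witnesses in each generation gives a path from some $y\le x$ to $b$. Conversely, such a path can be taken of length less than $\ell$. Along an edge $(y,y')$, any population above $y$ moves to one above $y'$ with probability at least $\gamma^k$. Hence $x\notin\widetilde U$ if and only if such a path exists, and in that case $\Prob_x(\tau_U\le\ell)\ge\delta$. This holds for every $x$, so the Markov property gives $\rho_{j\ell}\le(1-\delta)^j\le e^{-\delta j}$ for $j\ge1$. \qed
\end{proof}

In particular, $p_n$ and $\rho_n$ are rationals computable in time elementary in $n$ and in the size of the instance.

\section{Monitors}
\label{sec:monitors}

\subsection{Particle systems, scores and values}

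\begin{definition}[Particle system]
A \emph{particle system} is a rational Galton--Watson process in which every type has finite expected total progeny. Its types are partitioned into a set $T$ of \emph{particles} and a non-empty set $G$ of \emph{signals}, and signals have no children.
\end{definition}

For $\kappa\in\{0,1,\infty\}$, let $\chi_\kappa\colon\Nat\to\{0,1\}$ be the indicator function of $\{k:k\le\kappa\}$. A \emph{test} is a rational linear combination of these three functions. A \emph{step} is a pair $(u,\varphi)$, where $u\in(T\cup G)^*$ lists individuals to be inserted and $\varphi=(\varphi_g)_{g\in G}$ gives one test for each signal. The \emph{idle} step inserts nothing and has all its tests equal to $\chi_0$.

\begin{definition}[Score]
Let $(u_1,\varphi_1),\dots,(u_n,\varphi_n)$ be steps, and let $(u_t,\varphi_t)$ be the idle step for $t>n$. Let $Y_0$ be the empty population. For $t\ge1$, let $Y_t$ consist of the children of $Y_{t-1}$ and of the new individuals $u_t$. The \emph{score} of the sequence is
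\[
 \Exp\Big[\prod_{t\ge1}\prod_{g\in G}\varphi_{t,g}\big(Y_t(g)\big)\Big].
\]
\end{definition}

The score is linear in each of the tests of the $n$ steps. When all tests take values in $\{0,1\}$, it is the probability that they all pass. The idle steps forbid any signal after time $n$.

\begin{definition}[Monitor]
A \emph{monitor} $\M$ is a finite automaton in which each transition carries a step and a non-zero rational weight. Parallel transitions are allowed. There is one initial state $\iota$, with no incoming transition, and one final state $f\ne\iota$, with no outgoing transition.
\end{definition}

An \emph{accepting path} $\pi$ goes from $\iota$ to $f$. We write $|\pi|$ for its length, $\wt(\pi)$ for the product of its weights and $\score(\pi)$ for the score of its steps. Sums over $\pi$ always range over accepting paths. We set
\[
 V_n(\M)=\sum_{|\pi|=n}\wt(\pi)\,\score(\pi).
\]
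A monitor is \emph{positive} if its weights are positive, its tests are convex combinations of the $\chi_\kappa$, and $\mass(\M)=\sum_\pi\wt(\pi)$ is finite. Its \emph{value} is then $\val(\M)=\sum_nV_n(\M)$.

\begin{lemma}
\label{lem:mass}
Let $\M$ be a positive monitor. For each state $q$ lying on an accepting path, the total weight $H_q$ of the paths from $q$ to $f$ is a computable positive rational. In particular $\mass(\M)$ is a computable rational. Moreover, $\sum_\pi\wt(\pi)|\pi|<\infty$.
\end{lemma}

\begin{proof}
Keep only the states lying on accepting paths, and let $A$ be the matrix of total transition weights between them. Each entry of $\sum_nA^n$ is finite, because its product with the weights of a suitable prefix and suffix is at most $\mass(\M)$. Thus $A$ has spectral radius less than $1$. It follows that $H_q=(I-A)^{-1}(q,f)$ and that $\sum_nnA^n$ converges. \qed
\end{proof}

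\subsection{Realizing a positive monitor}

For a pattern $b=(b_1,\dots,b_r)$, we define its set of \emph{capacities} $\Caps(b)\subseteq\{0,1,\infty\}$ as follows: it always contains $0$, it contains $1$ if $b_1\ge2$, and it contains $\infty$ if $r\ge2$. Thus $|b|\ge2$ if and only if $b$ has a non-zero capacity.

\begin{lemma}[Realization]
\label{lem:real}
Let $b$ be a pattern, and let $\M$ be a positive monitor of non-zero mass whose tests are convex combinations of the $\chi_\kappa$ with $\kappa\in\Caps(b)$. One can compute an instance with pattern $b$ and a single ancestor such that
\[
 1-p=\val(\M)/\mass(\M).
\]
Its number of types is bounded in terms of $r$, $|T|$, $|G|$ and the number of states of $\M$.
\end{lemma}

\begin{proof}
By linearity, we split each transition into parallel ones so that every test is a single $\chi_\kappa$. This preserves the mass and the value. The tests of a step are now described by a map $c\colon G\to\Caps(b)$.

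Keep only the states lying on accepting paths. Give a transition from $q$ to $q'$ of weight $w$ the probability $wH_{q'}/H_q$, and add at $f$ an idle loop of probability $1$. We obtain a finite Markov chain that follows each accepting path $\pi$ with probability $\wt(\pi)/\mass(\M)$ and then idles forever.

Write $G=\{g_1,\dots,g_m\}$. Each step is simulated by $m$ generations, one for each signal. The types of the instance are:
\begin{itemize}
\item the types $1,\dots,r$ of the pattern, which have no children;
\item the types $(i,j)$, for $i\in T\cup G$ and $1\le j\le m$;
\item the \emph{monitor types} $(q,c,j)$, for a state $q$, a map $c\colon G\to\Caps(b)$ and $1\le j\le m$;
\item one type for the ancestor.
\end{itemize}
To \emph{fire from $q$} means to draw a transition of the chain from $q$, say to $q'$ with step $(u,c)$, and to produce one child $(q',c,1)$ and one child $(i,1)$ for each letter $i$ of $u$. The rules are as follows.
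\begin{itemize}
\item The ancestor fires from $\iota$.
\item An individual $(i,j)$ has a child $(i,j+1)$ if $j<m$. If $j=m$, it draws a rule $i\to v$ of the particle system and has a child $(i',1)$ for each letter $i'$ of $v$. In both cases, it also has one child of type $1$ if $i=g_j$.
\item An individual $(q,c,j)$ has a child $(q,c,j+1)$ if $j<m$, and fires from $q$ if $j=m$. In both cases, if $c(g_j)$ is finite, it also has the children $b-(c(g_j)+1)e_1$. This vector is non-negative by definition of $\Caps(b)$.
\end{itemize}

Condition on the path $\pi$ drawn by the monitor individuals. Apart from the types $1,\dots,r$, generation $(t-1)m+j$ consists of one individual $(q_t,c_t,j)$ and of $Y_t(i)$ individuals of each type $(i,j)$. Here $(Y_t)$ has the law used to define $\score(\pi)$. Suppose that $c_t(g_j)$ is finite. The first $r$ coordinates of the next generation are then
\[
 b+\big(Y_t(g_j)-c_t(g_j)-1\big)e_1,
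\]
and they cover $b$ exactly when the test on $g_j$ fails. If $c_t(g_j)=\infty$, they are $Y_t(g_j)e_1$, which does not cover $b$ because $r\ge2$. The conditional probability of never covering $b$ is therefore $\score(\pi)$. Averaging over $\pi$ gives the result. \qed
\end{proof}

\section{Subtracting probabilities}
\label{sec:subtract}

\subsection{Complementation}

In this section, we fix $\kappa\in\{1,\infty\}$ and set $\eta=\frac12(\chi_0+\chi_\kappa)$. For a test $\psi$, let $\Delta\psi(k)=\psi(k)-\psi(k+1)$ be the loss caused by one more signal. The loss $\Delta\chi_1=\chi_1-\chi_0$ has a negative coefficient, so Lemma~\ref{lem:real} cannot realize it. The tests $\chi_0$ and $\eta$ span the same space as $\chi_0$ and $\chi_\kappa$, and do not have this defect:
\begin{equation}
\label{eq:delta}
 \Delta\chi_0=\chi_0,\qquad
 \Delta\eta=\tfrac12\chi_1\ \text{ if }\kappa=1,\qquad
 \Delta\eta=\tfrac12\chi_0\ \text{ if }\kappa=\infty.
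\end{equation}
The next proof adds the signals one at a time and sums the losses. A sum over the individuals of a tree is expressed through a distinguished line of descent, as in the spine method of Lyons, Pemantle and Peres~\cite{LPP95}. Here we keep only the part of the forest that lies to the left of the spine.

\begin{lemma}[Complementation]
\label{lem:comp}
Let $\M$ be a positive monitor with tests in $\{\chi_0,\eta\}$. One can compute a positive monitor $\overline\M$ over the same particle system, with tests in $\{\chi_0,\eta,\chi_\kappa\}$ and $|T|+2$ times as many states, such that
\[
 \val(\overline\M)=\mass(\M)-\val(\M).
\]
\end{lemma}

\begin{proof}
\emph{Decomposing one path.}
Fix an accepting path $\pi$ of $\M$, with steps $(u_t,\varphi_t)$ extended by idle steps. The individuals of $(Y_t)$ form an almost surely finite forest, whose roots are the inserted individuals. Order the roots by insertion time, and then by position in $u_t$. List the signals of the forest as $s_1,\dots,s_N$ in depth-first order. We have $\Exp[N]\le C|\pi|$ for a constant $C$ independent of $\pi$.

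For $0\le k\le N$, let $W_k$ be the product of all the tests $\varphi_{t,g}$, evaluated by counting only the signals $s_1,\dots,s_k$. Since $\chi_0(0)=\eta(0)=1$, we have $W_0=1$. Hence
\[
 1-\score(\pi)=\Exp[W_0-W_N]=\Exp\Big[\sum_{k=1}^N(W_{k-1}-W_k)\Big].
\]
If $s_k$ has type $g$ and occurs at time $t$, then $W_{k-1}$ and $W_k$ differ only in the factor indexed by $(t,g)$. So $W_{k-1}-W_k$ is the product of the tests evaluated on $s_1,\dots,s_{k-1}$, with $\varphi_{t,g}$ replaced by $\Delta\varphi_{t,g}$. It is non-negative by~\eqref{eq:delta}.

A \emph{spine} $\sigma$ of $\pi$ starts with a position in one of the words $u_t$. As long as the current type is a particle, it continues with a rule for that type and a position in the right-hand side of that rule. It is finite and ends at a signal, of type $g(\sigma)$ and time $t(\sigma)$. The forest \emph{contains} $\sigma$ if the individuals along $\sigma$ use the prescribed rules. The probability $\alpha(\sigma)$ of this event is the product of the probabilities of these rules. Every signal of the forest is the end of exactly one spine contained in the forest.

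The \emph{left individuals} of $\sigma$ are the roots that precede the root of $\sigma$, together with the left siblings of the other individuals of $\sigma$. Their types and birth times are determined by $\pi$ and $\sigma$. Conditionally on the forest containing $\sigma$, they generate independent trees with the original law. The signals in these trees are exactly those that precede the end of $\sigma$. Let $S(\pi,\sigma)$ be the score of the sequence of $\max(|\pi|,t(\sigma))$ steps that
\begin{itemize}
\item inserts exactly the left individuals of $\sigma$, at their birth times;
\item has the tests $\varphi_{t,g}$, except that $\varphi_{t(\sigma),g(\sigma)}$ is replaced by $\Delta\varphi_{t(\sigma),g(\sigma)}$.
\end{itemize}
Summing over spines instead of signals, Tonelli's theorem gives
\begin{equation}
\label{eq:spine}
 1-\score(\pi)=\sum_\sigma\alpha(\sigma)\,S(\pi,\sigma),
 \qquad
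 \sum_\sigma\alpha(\sigma)=\Exp[N]\le C|\pi|.
\end{equation}

\emph{Generating the decomposition.}
The monitor $\overline\M$ follows $\pi$ and $\sigma$ together. For each state $q$ of $\M$, it has a state $q$ used before the spine starts, states $(q,i)$ used while the spine is at a particle $i\in T$, and a state $(q,\top)$ used after the spine ends. Its initial state is $\iota$ and its final state is $(f,\top)$.

For $j\in T$, put $[q,j]=(q,j)$ and $\varphi^j=\varphi$. For $j\in G$, put $[q,j]=(q,\top)$, and let $\varphi^j$ be $\varphi$ with $\varphi_j$ replaced by $\Delta\varphi_j$. Since the spine may outlast $\pi$, add to $\M$ an idle loop of weight $1$ at $f$. Each transition from $q$ to $q'$, with step $(u,\varphi)$ and weight $w$, then yields the following transitions of $\overline\M$.
\begin{enumerate}
\item If $q\ne f$: one from $q$ to $q'$, with step $(u,\varphi)$ and weight $w$.
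\item For each factorization $u=u'ju''$ with $j$ a letter: one from $q$ to $[q',j]$, with step $(u',\varphi^j)$ and weight $w$.
\item For each $i\in T$, each rule $i\xrightarrow{\alpha}v$ and each factorization $v=u'ju''$ with $j$ a letter: one from $(q,i)$ to $[q',j]$, with step $(u',\varphi^j)$ and weight $w\alpha$.
\item If $q\ne f$: one from $(q,\top)$ to $(q',\top)$, with step $(\epsilon,\varphi)$ and weight $w$.
\end{enumerate}
The added loop contributes only to item~3. Hence the accepting paths of $\overline\M$ are in bijection with the pairs $(\pi,\sigma)$. The path associated with $(\pi,\sigma)$ has weight $\wt(\pi)\alpha(\sigma)$ and score $S(\pi,\sigma)$. By~\eqref{eq:spine} and Lemma~\ref{lem:mass}, the total weight of these paths is finite, and their weighted scores sum to
\[
 \sum_\pi\wt(\pi)\big(1-\score(\pi)\big)=\mass(\M)-\val(\M).
\]
Finally, move the factor $\frac12$ of each test $\Delta\eta$ to the weight of its transition. This preserves the last sum and puts all tests in $\{\chi_0,\eta,\chi_\kappa\}$. \qed
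\end{proof}

\subsection{Removing signs}

We can now realize monitors with arbitrary weights. The statement is analogous to Turakainen's reduction of weighted automata to probabilistic automata~\cite{Tur69}, with Lemma~\ref{lem:comp} providing the subtraction.

\begin{proposition}
\label{prop:signs}
Let $b$ be a pattern with $\kappa\in\Caps(b)$, and let $\M$ be a monitor whose tests are linear combinations of $\chi_0$ and $\chi_\kappa$. One can compute rationals $\lambda,H>0$ and an instance with pattern $b$ and a single ancestor such that
\[
 p=\frac12-\frac1H\sum_{n\ge1}\lambda^nV_n(\M).
\]
Its number of types is bounded in terms of $r$, $|T|$, $|G|$ and the number of states of $\M$.
\end{proposition}

\begin{proof}
Using $\chi_\kappa=2\eta-\chi_0$ and linearity, split the transitions so that all tests are in $\{\chi_0,\eta\}$. This preserves every $V_n$, and all scores are now in $[0,1]$. Multiply all weights by a rational $\lambda>0$ so small that their absolute values sum to at most $\frac12$. Then $\sum_\pi|\wt(\pi)|\le1$, and $V=\sum_\pi\wt(\pi)\score(\pi)$ is the series in the statement.

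Recording the sign of the weight in the state gives positive monitors $\M_+$ and $\M_-$. Their accepting paths are those of $\M$ of positive and of negative weight respectively, with the absolute values of the weights. Thus $V=\val(\M_+)-\val(\M_-)$. Let $H_-=\mass(\M_-)$.

Take the disjoint union of $\M_+$ and $\overline{\M_-}$, and merge the two initial states and the two final states. By Lemma~\ref{lem:comp}, this positive monitor has value $H_-+V$. Let $H'$ be its mass. Add two transitions from the initial to the final state:
\begin{itemize}
\item an idle step, of score $1$, with weight $H'+1$;
\item a step that inserts one signal and has all tests $\chi_0$, of score $0$, with weight $2H_-+1$.
\end{itemize}
The mass is now $H=2(H'+H_-+1)$ and the value is $H/2+V$. The numbers $H_-$ and $H'$ are computable by Lemma~\ref{lem:mass}, and Lemma~\ref{lem:real} gives $1-p=\frac12+V/H$. \qed
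\end{proof}

\section{Undecidability of the threshold problem}
\label{sec:undec}

By Proposition~\ref{prop:signs}, it suffices to construct the following objects for $\kappa=1$ and for $\kappa=\infty$.

\begin{definition}[Hard family]
A \emph{$\kappa$-hard family} is a computable sequence $(\M_a)_{a\in\Nat}$ of monitors over one particle system, all with the same number of states, such that:
\begin{itemize}
\item their tests are linear combinations of $\chi_0$ and $\chi_\kappa$;
\item $V_n(\M_a)\ge0$ for all $a$ and $n$;
\item the set of $a$ such that $V_n(\M_a)>0$ for some $n$ is undecidable.
\end{itemize}
\end{definition}

In the particle systems below, a particle has at most one child of its own type. We regard that child as the same particle, surviving for one more step.

\subsection{Two individuals of the same type}

With $\kappa=1$, the test $\chi_1-\chi_0$ requires exactly one signal. This lets a monitor remove particles one by one, and particles that reproduce during their lifetime compute squares.

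\begin{lemma}
\label{lem:one}
There is a $1$-hard family.
\end{lemma}

\begin{proof}
By the negative solution of Hilbert's tenth problem~\cite{Mat93}, there are polynomials $D_1,D_2$ with coefficients in $\Nat$ such that the set $E$ of $a\in\Nat$ for which $D_1(a,\cdot)=D_2(a,\cdot)$ has a solution over $\Nat$ is undecidable. Introduce a variable for each subterm, and replace each product $w=uv$ by the equations $s=u+v$ and $s^2=u^2+v^2+2w$. We obtain an integer $k$ and a set $L\subseteq\Nat^{2k+1}$, defined by linear equations, such that
\[
 a\in E\iff\exists n_1,\dots,n_k\in\Nat:\ (a,n_1,\dots,n_k,n_1^2,\dots,n_k^2)\in L.
\]
The set $L$ is semilinear~\cite{GS66}. It is therefore the set of letter-count vectors of a regular language $R$ over $\{\ty x_0,\ty x_1,\dots,\ty x_k,\ty z_1,\dots,\ty z_k\}$.

The particles are these letters and $\ty y_1,\dots,\ty y_k$. Each particle $\ty v$ has its own signal $\hat{\ty v}$. The rules, each of probability $\frac12$, are
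\[
 \ty x_i\to\ty x_i\mid\hat{\ty x}_i,\qquad
 \ty z_i\to\ty z_i\mid\hat{\ty z}_i,\qquad
 \ty y_i\to\ty y_i\ty z_i\mid\hat{\ty y}_i\ty z_i.
\]
Expected total progenies are finite. Almost surely, each particle emits its signal exactly once, when it disappears. We use the following steps, in which all unmentioned tests are $\chi_0$:
\begin{itemize}
\item $\mathrm{in}_a$ inserts $a$ particles $\ty x_0$;
\item $\mathrm{add}_i$ inserts $\ty x_i\ty y_i$;
\item $\mathrm{rem}(\ty v)$ inserts nothing and tests $\hat{\ty v}$ with $\chi_1-\chi_0$.
\end{itemize}
Let $\M_a$ be an automaton, with all weights $1$, for the language
\[
 \mathrm{in}_a\ \ \mathrm{add}_1^*\,\mathrm{rem}(\ty y_1)^*\ \cdots\ \mathrm{add}_k^*\,\mathrm{rem}(\ty y_k)^*\ \ \mathrm{rem}(R)\ \ \mathrm{idle},
\]
where $\mathrm{rem}$ is applied letter by letter. Only the first step depends on $a$. The score of a path is the probability that exactly the prescribed signals are emitted, so $V_n(\M_a)\ge0$.

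Suppose that a path with $n_i$ steps $\mathrm{add}_i$ has positive score, and consider a finite forest that passes its tests. There must be exactly $n_i$ steps $\mathrm{rem}(\ty y_i)$. Thus, for some $t$, the particles $\ty y_i$ are inserted at times $t+1,\dots,t+n_i$, and their signals occur at times $t+n_i+1,\dots,t+2n_i$. A particle $\ty y_i$ inserted at time $t_1$ whose signal occurs at time $t_2$ creates $t_2-t_1$ particles $\ty z_i$. Whatever the order of disappearance, $n_i^2$ particles $\ty z_i$ are therefore created in total. Every particle $\ty x_i$ or $\ty z_i$ is removed during $\mathrm{rem}(R)$. Hence $(a,n_1,\dots,n_k,n_1^2,\dots,n_k^2)\in L$, and $a\in E$.

Conversely, let $n_1,\dots,n_k$ witness $a\in E$. Take $n_i$ steps $\mathrm{add}_i$, $n_i$ steps $\mathrm{rem}(\ty y_i)$, and a word of $R$ with the required letter counts. At each removal step a particle of the required type is available, and no particle is left at the end. This describes a finite forest that passes all tests, so the score is positive. \qed
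\end{proof}

\subsection{Two individuals of different types}
\label{sec:two}

With $\kappa=\infty$, tests detect only the presence or absence of a signal. We represent counter $i$ by \emph{tokens} $\ty c_i$, with two signals $\ty{on}_i,\ty{off}_i$ and the rules
\begin{equation}
\label{eq:tokens}
 \ty c_i\xrightarrow{1/2}\ty c_i\,\ty{on}_i,\qquad \ty c_i\xrightarrow{1/2}\ty{off}_i.
\end{equation}
The \emph{default} tests are $\chi_\infty$ on $\ty{on}_i$ and $\chi_0$ on $\ty{off}_i$. They pass when no token disappears. A step \emph{checks $i$} if it tests both signals with $\chi_0$, which passes exactly when no token $\ty c_i$ was present before the step. A step \emph{takes from $i$} if it tests $\ty{on}_i$ with $\chi_\infty$ and $\ty{off}_i$ with $\chi_\infty-\chi_0$, which passes when \emph{at least} one token $\ty c_i$ disappears.

These counters are lossy. As usual for lossy machines~\cite{Mayr03,Sch10}, we add a budget counter so that a faithful simulation preserves the total number of tokens. A finite automaton cannot compare the initial and final totals. We use additional particles, called \emph{probes}, to make the paths on which they differ cancel each other.

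\begin{lemma}
\label{lem:infty}
There is an $\infty$-hard family in which every rule of a particle emits a signal.
\end{lemma}

\begin{proof}
View a two-counter machine as a finite automaton over the instructions $\mathrm{inc}_i,\mathrm{dec}_i,\mathrm{zero}_i$, for $i=1,2$. Let $E$ be the set of $a$ such that some accepted word can be executed from $(a,0)$ and ends in $(0,0)$. We fix a machine for which $E$ is undecidable~\cite{Min67}.

The particles are the tokens $\ty c_0,\ty c_1,\ty c_2$ and two probes $\ty y,\ty z$. The probes use four new signals, with the rules
\begin{align*}
 &\ty y\xrightarrow{1/5}\ty y\,\ty g_1, &&\ty y\xrightarrow{1/5}\ty y\,\ty g_2, &&\ty y\xrightarrow{2/5}\ty y\,\ty g_3, &&\ty y\xrightarrow{1/5}\ty g_4,\\
 &\ty z\xrightarrow{2/5}\ty z\,\ty g_1, &&\ty z\xrightarrow{1/5}\ty z\,\ty g_2, &&\ty z\xrightarrow{1/5}\ty z\,\ty g_3, &&\ty z\xrightarrow{1/5}\ty g_4.
\end{align*}
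The monitor $\M_a$ starts with one of $2^a$ parallel transitions, with all tests $\chi_0$. For $s_1,\dots,s_a\in\{\ty y,\ty z\}$, the corresponding transition inserts $\ty c_1^a\,s_1\cdots s_a$ and has weight $\prod_{j:\,s_j=\ty z}(-2^{j-1})$.

Four phases follow. In phase $j$, the test on $\ty g_j$ is $\chi_\infty$, and the tests on the other three probe signals are $\chi_0$. Unless stated otherwise, weights are $1$ and tokens have their default tests.
\begin{enumerate}
\item Any number $K\ge0$ of steps. Each inserts either $\ty c_0\ty y$ with weight $1$, or $\ty c_0\ty z$ with weight $-1$.
\item An accepted word $w$ of the machine, one step per instruction. The step for $\mathrm{inc}_i$ takes from $0$ and inserts $\ty c_i$. The step for $\mathrm{dec}_i$ takes from $i$ and inserts $\ty c_0$. The step for $\mathrm{zero}_i$ checks $i$.
\item Any number $K'\ge0$ of steps, each of which takes from $0$.
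\item One last step, which inserts nothing.
\end{enumerate}
The number of states does not depend on $a$.

Group together the accepting paths that differ only in the choice of probes. The paths of a group have the same length and the same $K$, $w$ and $K'$. Tokens and probes evolve independently and emit different signals. Each score is thus the product of the probability $\beta\ge0$ that the token tests pass, which is common to the group, and of the probability that the probe tests pass.

\emph{Probes.}
The probe tests pass if and only if every probe emits $\ty g_j$ at each step of phase $j$ that follows its insertion, for $j=1,\dots,4$. Consider a probe whose insertion is followed by $t$ steps of the path, $h$ of them in phase~1. It meets this requirement with probability $5^{-t}2^{K'}$ if it is $\ty y$, and $5^{-t}2^h$ if it is $\ty z$, independently of the other probes. For the probes inserted in phase~1, $h$ takes the values $K-1,\dots,0$. For the $a$ initial probes, $h=K$. The contribution of the group to $V_n(\M_a)$ is therefore, up to a power of $5$,
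\[
 \beta\prod_{h=0}^{K-1}\big(2^{K'}-2^h\big)\prod_{j=1}^{a}\big(2^{K'}-2^{j-1}2^{K}\big)
 =\beta\prod_{h=0}^{K+a-1}\big(2^{K'}-2^h\big).
\]
The last product is zero if $K'<K+a$ and positive otherwise. Hence $V_n(\M_a)\ge0$ for all $n$. Moreover, some $V_n(\M_a)$ is positive if and only if some group has $\beta>0$ and $K'\ge K+a$.

\emph{Tokens.}
Consider such a group and an evolution of the tokens that passes the tests. Let $I$ be the number of increments and decrements in $w$. In total, $a+K+I$ tokens are inserted, and each of the $I+K'$ taking steps removes at least one. Since $K'\ge K+a$, each taking step removes exactly one token, and these steps remove all the tokens. So the numbers of tokens $\ty c_1,\ty c_2$ follow an exact execution of $w$ from $(a,0)$. It ends in $(0,0)$, because phase~3 removes only tokens $\ty c_0$. Thus $a\in E$.

Conversely, let $w$ witness $a\in E$. Let $K$ bound the sum of the two counters along its execution, and set $K'=K+a$. Removing exactly one token at each taking step is then possible and passes all token tests, so $\beta>0$. \qed
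\end{proof}

\subsection{The dichotomy}

\begin{theorem}
\label{thm:main}
Let $b=(b_1,\dots,b_r)$ be a pattern.
\begin{enumerate}
\item If $|b|=1$, the threshold problem is decidable for rational Galton--Watson processes and target $\up b$.
\item If $|b|\ge2$, there is an integer $d$ such that, for each ${\bowtie}\in\{<,\le,=,\ge,>\}$, it is undecidable whether
\[
 \Prob_x(\exists n:\ Z_n\ge b)\bowtie\tfrac12,
\]
given a rational Galton--Watson process with $d$ types and a single ancestor $x$. If $r\ge2$, this remains true when the ancestor has finite expected total progeny.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 is known~\cite{CDK12,ESY18}. The probabilities $q_i$ that type $1$ never appears, starting from one individual of type $i$, form the greatest fixed point in $[0,1]^d$ of a polynomial system with rational coefficients. Since $1-p=\prod_iq_i^{x_i}$, the comparison can be decided in the first-order theory of the reals.

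For item~2, take $\kappa=\infty$ if $r\ge2$, and $\kappa=1$ otherwise. In both cases $\kappa\in\Caps(b)$. Apply Proposition~\ref{prop:signs} to the $\kappa$-hard family of Lemma~\ref{lem:one} or Lemma~\ref{lem:infty}. The number of types is bounded independently of $a$, and we make it constant by adding unused types. We have $p<\frac12$ for $a$ in an undecidable set, and $p=\frac12$ for all other $a$. This settles $<$, $=$ and $\ge$. Negating the weights of the transitions leaving $\iota$ changes the sign of every $V_n$, which settles $>$ and $\le$.

Finally, let $r\ge2$. Every rule of a particle then emits a signal, so the population $Y_t$ is empty once an idle step has passed its tests. In Lemma~\ref{lem:real}, we may therefore let the line of monitor individuals die out after simulating one idle step beyond $f$, without changing $p$. Given the path $\pi$, the expected total progeny is then $O(|\pi|)$. Its average over $\pi$ is finite by Lemma~\ref{lem:mass}. \qed
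\end{proof}

\begin{remark}
For $b=(1,1)$, coverability is the fixed sentence
\[
 \exists u\,\exists v\ \big(\mathrm{type}(u)=1\wedge\mathrm{type}(v)=2\wedge\mathrm{depth}(u)=\mathrm{depth}(v)\big)
\]
on the family tree. The decidability result of~\cite{NPS} for monadic second-order properties thus fails with a single use of the equal-depth predicate, even on trees of finite expected size. Also, since rational Galton--Watson processes are effective stochastically monotone pWSTS~\cite{FFFY26}, the threshold problem is undecidable for that class, although it has computable horizons that are uniform in the initial state~\cite{FFY26}.
\end{remark}

\section{Almost-sure coverability and horizons}
\label{sec:as}

\subsection{Ackermann-completeness}

A bound is \emph{Ackermannian} if it is at most the Ackermann function applied to a primitive recursive function of its argument. The class \textsc{Ackermann} consists of the problems decidable in Ackermannian time, and completeness refers to primitive recursive many-one reductions. Ackermannian bounds are preserved by composition with primitive recursive functions, and \textsc{Ackermann}-hard problems are not primitive recursive~\cite{Sch16}. We use two known results.
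\begin{description}
\item[(A)] A sequence $z_0,\dots,z_n$ in $\Nat^d$ is \emph{bad} if $z_i\le z_j$ holds for no $i<j$. The length of a bad sequence with $|z_i|\le M^{i+1}$ for all $i$ is Ackermannian in $d+M$~\cite{FFSS11,Sch16}.
\item[(B)] A \emph{reset machine} is a finite automaton over instructions $\mathrm{inc}_i$, $\mathrm{dec}_i$ and $\mathrm{reset}_i$ on finitely many counters, where $\mathrm{dec}_i$ requires counter $i$ to be positive. Deciding whether some accepted word can be executed from the zero vector is \textsc{Ackermann}-hard~\cite{Sch10,Sch16}.
\end{description}

\begin{theorem}
\label{thm:ack}
The almost-sure problem for rational Galton--Watson processes, with the number of types part of the input, is \textsc{Ackermann}-complete. Hardness holds with a single ancestor for every fixed pattern with $b_1\ge2$ and $r\ge2$, such as $(2,1)$. Moreover, when $p<1$, the number $1/(1-p)$ has an Ackermannian bound in the size of the instance.
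\end{theorem}

\begin{proof}
\emph{Upper bound.}
Call \emph{escape} a run from $x$ to $\widetilde U$ that avoids $U$. By Proposition~\ref{prop:horizon}, the set $U\cup\widetilde U$ is reached almost surely, so $p<1$ if and only if there is an escape.

If $y\le z$ and $z\to z'$, then $y\to y'$ for some $y'\le z'$, by letting a subpopulation use the same rules. Both $\widetilde U$ and the complement of $U$ are downward-closed. A shortest escape $z_0,\dots,z_n$ is therefore bad: if $z_i\le z_j$ with $i<j$, imitating from $z_i$ the part after $z_j$ would give a shorter escape. If $M\ge2$ bounds $|x|$ and the number of children in every rule, then $|z_i|\le M^{i+1}$. By~(A), $n$ has an Ackermannian bound, and exhaustive search decides the problem in \textsc{Ackermann}. This escape has probability at least $\gamma^{nM^n}$, with $\gamma$ as in Proposition~\ref{prop:horizon}, which proves the last claim.

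\emph{Lower bound.}
We run a reset machine backwards, as in the standard passage from lossy machines to machines with incrementing errors~\cite{DL09}. The set of vectors from which a word $w$ can be executed is either empty or of the form $\up\{y\}$. By induction on $w$, it is found by starting from $y=0$ and reading $w$ from right to left:
\begin{itemize}
\item $\mathrm{dec}_i$ replaces $y_i$ by $y_i+1$;
\item $\mathrm{inc}_i$ replaces $y_i$ by $\max(y_i-1,0)$;
\item $\mathrm{reset}_i$ leaves $y$ unchanged if $y_i=0$, and otherwise fails, the set being empty.
\end{itemize}
Thus $w$ can be executed from the zero vector if and only if this computation does not fail and ends with $y=0$.

Use the tokens~\eqref{eq:tokens}, one type for each counter. The monitor reads the reversal of an accepted word, between two idle steps. For $\mathrm{dec}_i$ it inserts $\ty c_i$. For $\mathrm{inc}_i$ it tests $\ty{off}_i$ with $\chi_1$, which allows at most one token $\ty c_i$ to disappear. For $\mathrm{reset}_i$ it checks $i$. All other tests are the default ones.

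In an evolution that passes the tests, the vector of token counts is at least $y$ after each instruction, by induction. The checks then ensure that the computation of $y$ does not fail. The last idle step forces all counts to be zero, so the computation ends with $y=0$. Conversely, if it does not fail and ends with $y=0$, the evolution whose token counts equal $y$ passes all tests. So some path has positive score if and only if the reset machine is a positive instance of~(B).

We may assume that the automaton accepts some word. Give all transitions the same positive weight, small enough for the mass to be finite. Since $\Caps(b)=\{0,1,\infty\}$, Lemma~\ref{lem:real} applies. It yields, in elementary time, an instance with $p<1$ if and only if the reset machine is a positive instance. As \textsc{Ackermann} is closed under complement, this proves hardness. \qed
\end{proof}

\subsection{Limits of \emph{a priori} horizons}

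\begin{corollary}
\label{cor:horizons}
Consider instances of size at most $s$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item A horizon $n=2^{2^{O(s^2)}}\lceil\ln(1/\varepsilon)\rceil$ ensures $\rho_n\le\varepsilon$. A doubly exponential horizon is necessary in the worst case, even for $\varepsilon=\frac12$.
\item There is an Ackermannian function $F$ such that $n=F(s)\lceil\ln(1/\varepsilon)\rceil$ ensures $\rho_n\le\varepsilon(1-p)$ whenever $p<1$. No primitive recursive function has this property, even for $\varepsilon=\frac12$ and the pattern $(2,1)$.
\item If $p\ne\frac12$, then $\frac12\notin[p_n,p_n+\rho_n]$ for some $n$. For each fixed pattern with $|b|\ge2$, no computable function of $s$ bounds the least such $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The upper bound is Proposition~\ref{prop:horizon}. For the lower bound, take two types, and let every individual have exactly one child, of uniformly random type. Let $x=ke_2$ and $B=\{ke_1\}$, so that the size is $O(\log k)$. Then $\rho_n=(1-2^{-k})^n\ge1-n2^{-k}$, and $\rho_n\le\frac12$ requires $n\ge2^{k-1}$.

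(2) For the upper bound, apply Proposition~\ref{prop:horizon} with precision $\varepsilon(1-p)$ and use the last claim of Theorem~\ref{thm:ack}. For the lower bound, let $n$ be a horizon with the stated property for $\varepsilon=\frac12$. If $p<1$, then $p_n+\rho_n\le p+(1-p)/2<1$. If $p=1$, then $p_n+\rho_n\ge1$. A primitive recursive horizon would thus make the almost-sure problem primitive recursive, contradicting Theorem~\ref{thm:ack}.

(3) The intervals contain $p$ and their lengths tend to $0$. With a computable bound, inspecting finitely many of them would decide whether $p=\frac12$, contradicting Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusion}

For rational multi-type Galton--Watson processes, the probability that one individual of a given type appears can be compared exactly with any rational. This becomes undecidable as soon as two individuals are required in the same generation. Almost-sure coverability remains decidable, but is Ackermann-complete. The \emph{a priori} horizons available for additive approximation therefore cannot be turned into an exact decision procedure, nor into a primitive recursive test for probability $1$.

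Three questions remain open. Our constructions use a fixed but large number of types, and we do not know the least number for which the threshold problem is undecidable. We have not determined the complexity of the almost-sure problem for the patterns $(k)$ and $(1,\dots,1)$ with at least two individuals. Finally, the size of the additive horizon does not determine the complexity of additive approximation, since an algorithm need not explore the generations one by one.

\begin{thebibliography}{99}

\bibitem{ABM07}
Abdulla, P.A., Ben Henda, N., Mayr, R.: Decisive Markov chains. Logical Methods in Computer Science 3(4) (2007)

\bibitem{ABMS06}
Abdulla, P.A., Ben Henda, N., Mayr, R., Sandberg, S.: Eager Markov chains. In: ATVA (2006)

\bibitem{BKL14}
Bonnet, R., Kiefer, S., Lin, A.W.: Analysis of probabilistic basic parallel processes. In: FoSSaCS (2014), arXiv:1401.4130

\bibitem{CDK12}
Chen, T., Dr\"ager, K., Kiefer, S.: Model checking stochastic branching processes. In: MFCS (2012), arXiv:1206.1317

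\bibitem{DL09}
Demri, S., Lazi\'c, R.: LTL with the freeze quantifier and register automata. ACM Transactions on Computational Logic 10(3) (2009)

\bibitem{ESY18}
Etessami, K., Stewart, A., Yannakakis, M.: Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes. Information and Computation 261 (2018), arXiv:1502.05533

\bibitem{FFFY26}
Faure, R., Finkel, A., Fougea, G., Ye, L.: Quantitative coverability for probabilistic well-structured transition systems. arXiv:2609.26312 (2026)

\bibitem{FFY26}
Faure, R., Finkel, A., Ye, L.: Quantitative reachability properties beyond decisiveness. arXiv:2610.35308 (2026)

\bibitem{FFSS11}
Figueira, D., Figueira, S., Schmitz, S., Schnoebelen, Ph.: Ackermannian and primitive-recursive bounds with Dickson's lemma. In: LICS (2011)

\bibitem{GS66}
Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific Journal of Mathematics 16(2) (1966)

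\bibitem{LPP95}
Lyons, R., Pemantle, R., Peres, Y.: Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Annals of Probability 23(3) (1995)

\bibitem{Mat93}
Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{Mayr03}
Mayr, R.: Undecidable problems in unreliable computations. Theoretical Computer Science 297 (2003)

\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{NPS}
Niwi\'nski, D., Parys, P., Skrzypczak, M.: On the computability of measures of regular sets of infinite trees. arXiv:2304.12158. Conference version in LICS (2023)

\bibitem{Sch16}
Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Transactions on Computation Theory 8(1) (2016)

\bibitem{Sch10}
Schnoebelen, Ph.: Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In: MFCS (2010)

\bibitem{Tur69}
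Turakainen, P.: Generalized automata and stochastic languages. Proceedings of the American Mathematical Society 21 (1969)

\end{thebibliography}

\end{document}
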